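# Optimal Estimation of Derivatives in Nonparametric Regression with Many Unknown Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rates for derivative estimation when the regression function, observed at $n$ equidistant points, is the sum of a Hölder function and a step function with at most $N$ pieces. The locations, sizes and spacings of the jumps are arbitrary and unknown. For the pointwise error, the jumps reduce the effective sample size to $n\log(eN)/N^3$, compared with $n/N^2$ when their locations are given. Uniformly consistent estimation is possible exactly when $N=o\{(n\log n)^{1/3}\}$. We also find the rates for all $L_u$ errors, $1\le u<\infty$, and for piecewise polynomials in place of step functions. The upper and lower bounds agree up to constants. One difference-based procedure attains all the rates for unknown jumps, under independent and identically distributed errors with finite variance. It uses the smoothness parameters and a variance bound, but not $N$. In contrast, for the first derivative and a polynomial range of $N$, every fit that satisfies the usual jump-penalized oracle inequality has a strictly slower $L_u$ rate.

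**Keywords:** Change points, Characteristic function, Difference sequence, Minimax rate, Nonparametric derivative estimation

## 1. Introduction

Suppose that we observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1}$$

where the errors are independent and identically distributed, with mean zero and variance at most $\sigma^2$. The goal is to estimate a derivative of $m$.

Dai et al. (2016) divide the available methods into indirect ones, which differentiate a fit of $m$, and direct ones, which work with differences of the data. Building on Charnigo et al. (2011), De Brabanter et al. (2013) and Wang and Lin (2015), they found the difference sequences of minimum variance and showed that these attain the rate of Stone (1980). Indirect methods also attain this rate, exactly or up to a logarithm (Zhou and Wolfe, 2000; Liu and Li, 2023). For a smooth $m$, therefore, convergence rates give no reason to avoid fitting it.

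Differences have another property: they do not depend on the level of the curve. This matters when the level changes abruptly while the rate of change stays smooth, so that

$$m=g+s, \tag{2}$$

with $g$ smooth and $s$ a step function. Away from the jumps, $m'=g'$. Satellite positioning records are an example. They contain undetected offsets, and velocities are estimated from medians of difference quotients partly for this reason (Blewitt et al., 2016).

Model (2) has been studied for estimating and testing jumps (Eubank and Speckman, 1994; Müller and Stadtmüller, 1999), estimating the error variance (Dai and Tong, 2014), and fitting both components (Pein, 2021). Spokoiny (1998) treats pointwise estimation near discontinuities. To our knowledge, the optimal accuracy for the derivative has not been determined when the jumps are numerous and may be too small to locate. Linear methods cannot answer this question, because one unrestricted jump gives every nonzero linear estimator an unbounded bias.

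In this paper we determine that accuracy. If $g$ has smoothness $\beta$ and $s$ has at most $N$ pieces, with $N^3/\log(eN)\le n$, then the minimax root mean squared error for $g^{(p)}(x)$, $1\le p<\beta$, is of order

$$\left\{\frac{N^3}{n\log(eN)}\right\}^{(\beta-p)/(2\beta+1)}.$$

With known jump locations, $N^3/\log(eN)$ is replaced by $N^2$. The cost of not knowing the locations is thus polynomial in $N$. For integrated errors there are three regimes, in which the jumps are harmless, are most harmful when clustered, or are most harmful when evenly spread. Our estimator is direct and never locates a jump. We also show that a natural class of indirect estimators misses the optimal rate.

The closest technical work concerns the null mean in a Gaussian sample where some of the means are shifted. Jin and Cai (2007) and Cai and Jin (2010) estimated it through the empirical characteristic function. Kotekal and Gao (2024) found the minimax rate for arbitrary shifts, which improves on the median by a logarithm. We borrow this use of high frequencies. Our lower bound matches characteristic functions on an interval, as in that literature and in the work of Jacod and Reiss (2014) on jump processes.

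Those results do not cover (2). Here the target varies with $x$, the error law is unknown, and the length of the differences must follow the unknown local density of jumps. Moreover, the lower bound must apply to the whole sample, and not only to a chosen set of differences.

Section 2 constructs the estimator and treats the first derivative. Section 3 covers higher derivatives, piecewise polynomial disturbances and tuning. Section 4 concludes, and the appendices contain the proofs.

## 2. First-order derivative estimation

We write the definitions with an integer $k\ge1$ so that they can be reused in Section 3. In the present section $k=p=1$.

Let $k\le p<\beta$ and $q=\lceil\beta\rceil$. The class $\mathcal G$ consists of the functions on $[0,1]$ that satisfy

$$|g^{(j)}|\le L\quad(0\le j<q),\qquad |g^{(q-1)}(x)-g^{(q-1)}(y)|\le L|x-y|^{\beta-q+1}.$$

A function belongs to $\mathcal S_k(N)$ if it is a polynomial of degree less than $k$ on each interval of a partition of $(0,1]$ into at most $N$ intervals $(\tau_{j-1},\tau_j]$. The interior points $\tau_j$ are called *breaks*. The minimax risks are

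$$R(x)=\inf_T\sup\{\mathrm E|T-g^{(p)}(x)|^2\}^{1/2},\qquad R_u=\inf_T\sup\Big\{\mathrm E\int_0^1|T-g^{(p)}|^u\Big\}^{1/u},$$

and $R_\infty=\inf_T\sup \mathrm E\|T-g^{(p)}\|_\infty$. The infima are over all estimators. The suprema are over $g\in\mathcal G$, $s\in\mathcal S_k(N)$ and the error laws allowed in (1).

The parameters $k$, $\beta$, $L>0$, $\sigma>0$ and $u$ are fixed, and $n$ is sufficiently large in terms of them. Constants $c,C$, and those implicit in $\asymp$, do not depend on $n$, $N$ or $x$. We write $\|\cdot\|_W$ for the supremum norm on $W$, and $\|\cdot\|$ for the Euclidean norm of the values at the design points.

### 2.1 New framework

On a *block* of $r=2b$ consecutive design points, form the difference

$$Z=\sum_{j=0}^{r-1}d_jY_{i+j}=\frac n{b^2}\Big(\sum_{j=b}^{2b-1}Y_{i+j}-\sum_{j=0}^{b-1}Y_{i+j}\Big). \tag{3}$$

If no break splits the block, then $\mathrm EZ=\kappa(g^{(k)})$, where $\kappa$ denotes integration against a known probability measure on $[x_i,x_{i+r-1}]$.

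Half of the weights equal some $d>0$, and the others equal $-d$. The noise $\eta=Z-\mathrm EZ$ is therefore symmetric for every error law. Put $v^2=\sigma^2rd^2$. Since $|\mathrm Ee^{\mathrm iy\varepsilon_1}|^2=\mathrm E\cos\{y(\varepsilon_1-\varepsilon_2)\}\ge1-\sigma^2y^2$, we have

$$\mathrm Ee^{\mathrm it\eta}=|\mathrm Ee^{\mathrm itd\varepsilon_1}|^r\ge e^{-t^2v^2}\qquad\text{whenever }t^2v^2\le r/2. \tag{4}$$

To motivate the estimator, cut an interval of length $h$ into $M$ blocks, most of them unsplit. Then $v^2\asymp M^3/(nh^3)$. By (4), the empirical characteristic function of the differences is informative up to frequencies of order $\sqrt{\log M}/v$. This suggests an accuracy of $v/\sqrt{\log M}$, to be balanced against the approximation error $h^{\beta-1}$. Accordingly, for real $M\ge1$ define

$$\Psi(M)=\frac{M^{2k+1}}{\log(eM)},\qquad h_M=\Big\{\frac{\Psi(M)}n\Big\}^{1/(2\beta+1)},$$

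and let $M(h)$ be the inverse of $M\mapsto h_M$. Note that $h_1=n^{-1/(2\beta+1)}$ is the classical bandwidth.

A *window* is a dyadic interval $W=(j2^{-l},(j+1)2^{-l}]\subset(0,1]$ of length $h\ge h_1$. Fix a large constant $K$, put $A=2^{\beta-k}+1$, and set

$$M_W=\lceil M(h)\rceil,\qquad b=\Big\lfloor\frac{nh}{2^kM_W}\Big\rfloor,\qquad \rho_W=Kh^{\beta-k},\qquad t_W=\frac1{2A\rho_W}.$$

Take the first $M_W$ disjoint consecutive blocks of $r=2^kb$ points in $W$, with differences $Z_j$ and measures $\kappa_j$. Let $\mathcal P$ be the polynomials of degree less than $D=q-k$. Proceeding from large windows to small ones, choose measurably

$$\hat P_W\in\underset{P\in\mathcal P:\ \|P-\hat P_{W^+}\|_W\le A\rho_W}{\operatorname{argmax}}\ \frac1{M_W}\sum_{j=1}^{M_W}\cos\big[t_W\{Z_j-\kappa_j(P)\}\big]. \tag{5}$$

Here $W^+$ is the dyadic parent of $W$, and $\hat P_{W^+}=0$ for $W=(0,1]$. The estimator of $g^{(p)}$ is

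$$\hat g_p(x)=\hat P_W^{(p-k)}(x),\qquad W\text{ the smallest window containing }x. \tag{6}$$

The constraint in (5) removes the ambiguity caused by the periodicity of the cosine. In the spirit of Lepski (1990), it also limits the damage done by a window that contains too many breaks.

### 2.2 Theoretical results

**Theorem 1** *Assume (1) and (2), with $k=p=1$, $\beta>1$ and $1\le u<\infty$. If $N^3/\log(eN)\le n$, then for every $x\in(0,1]$,*

$$R(x)\asymp\Big\{\frac{N^3}{n\log(eN)}\Big\}^{\frac{\beta-1}{2\beta+1}},\qquad R_u\asymp n^{-\frac{\beta-1}{2\beta+1}}+\Big\{\frac{N^3}{n\log(eN)}\Big\}^{\frac{\beta-1+1/u}{2\beta+1}}.$$

*For larger $N$, both risks are of order one. The lower bounds hold already for Gaussian errors. For a sufficiently large fixed $K$, the estimator (6) attains the upper bounds for all $N$.*

The proof is in Appendices A and B. Comparing the terms gives two thresholds.

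**Corollary 1** *In the setting of Theorem 1, the risks tend to zero if and only if $N=o\{(n\log n)^{1/3}\}$. The risk $R_u$ has the same order as without jumps if and only if $N^3/\log(eN)=O(n^{1/\{u(\beta-1)+1\}})$.*

For example, take $\beta=2$ and the mean absolute error. The classical rate $n^{-1/5}$ survives up to order $(n\log^2n)^{1/6}$ arbitrary jumps, and no more.

### 2.3 Behavior of indirect estimators

The indirect approach fits both components of (2) and reports $\hat g'$. Let $B(s)$ be the number of breaks of a step function $s$. The usual guarantee for such a fit is an oracle inequality,

$$\|\hat g+\hat s-m\|^2+\lambda B(\hat s)\le C_1\Big[\inf_{\tilde g\in\mathcal G,\ \tilde s}\big\{\|\tilde g+\tilde s-m\|^2+\lambda B(\tilde s)\big\}+n^{1/(2\beta+1)}\Big]. \tag{7}$$

Under Gaussian errors, penalized least squares gives (7) with $\lambda\asymp\log n$. Appendix C recalls this standard argument (cf. Barron et al., 1999). The guarantee itself turns out to prevent optimal estimation of the derivative.

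**Proposition 1** *Let $k=p=1$, $\lambda\ge1$, $\lambda N^3\le n$ and $N/n^{1/(2\beta+1)}\to\infty$. Fix an error law. Suppose that $\hat g\in\mathcal G$ and the step function $\hat s$ satisfy (7) with probability at least $1/2$, for each $m\in\mathcal G+\mathcal S_1(N)$. Then, for $1\le u<\infty$ and large $n$,*

$$\sup_{g,s}\Big\{\mathrm E\int_0^1|\hat g'-g'|^u\Big\}^{1/u}\ge c\Big(\frac{\lambda N^3}n\Big)^{\frac{\beta-1+1/u}{2\beta+1}}.$$

*The ratio of this bound to $R_u$ tends to infinity.*

The proof is in Appendix C. A parsimonious fit must replace a fine staircase by a smooth slope, even when the data contain enough information to rule that slope out.

## 3. Higher-order derivative estimation

We now allow any integers $1\le k\le p<\beta$. Thus $m,m',\dots,m^{(k-1)}$ may all jump at the breaks, while $m^{(k)}$ extends smoothly across them. For $k=2$ the curve may have both jumps and kinks.

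### 3.1 Theoretical results

Only the sequence (3) needs to change. For $r=2^kb$, use the Prouhet–Thue–Morse signs given by

$$\sum_{j=0}^{r-1}d_jz^j=d\,(1+z+\dots+z^{b-1})\prod_{l=0}^{k-1}(z^{2^lb}-1),\qquad d=\frac{n^k}{2^{k(k-1)/2}\,b^{k+1}}. \tag{8}$$

This is an average of $k$-fold difference quotients with steps $2^lb/n$. It annihilates polynomials of degree less than $k$, and maps $g$ to $\kappa(g^{(k)})$ for a probability measure $\kappa$ on the span of the block. The weights are $\pm d$ in equal numbers, so (4) still holds.

Define one further length,

$$\bar h_N=\Big\{\frac{N^{2k+1}}{n\log(e+Nh_1)}\Big\}^{1/\{2(\beta-k)\}}.$$

**Theorem 2** *Assume (1) and (2), with $1\le k\le p<\beta$ and $1\le u<\infty$. If $\Psi(N)\le n$, then for every $x\in(0,1]$,*

$$R(x)\asymp h_N^{\beta-p},\qquad R_u\asymp h_1^{\beta-p}+h_N^{\beta-p+1/u}+\bar h_N^{\beta-p}. \tag{9}$$

*If in addition $N\ge\log^2n$, then $R_\infty\asymp h_N^{\beta-p}$. If $\Psi(N)>n$, all these risks are of order one. The lower bounds hold already for Gaussian errors. For any fixed $K\ge K_0(k,\beta,L,\sigma)$, the estimator (6) attains all the upper bounds.*

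The proof is in Appendices A and B.

The first term of $R_u$ is the classical rate. The second comes from placing all the breaks in one interval of length $h_N$. The third comes from spreading them over $[0,1]$. The third term can be dropped when

$$u(\beta-p)>\frac{2(\beta-k)}{2k+1}, \tag{10}$$

and the second can be dropped otherwise. Condition (10) always holds for $p=k$, which gives Theorem 1. For the second derivative, with level shifts and the mean absolute error, it holds exactly when $\beta>4$.

The next result isolates the cost of not knowing the breaks.

**Proposition 2** *Let $1\le k\le p<\beta$ and $N^{2k}\le n$. If the partition underlying $s$ is given to the statistician, the minimax root mean squared error at $x$, over all partitions, is of order $(N^{2k}/n)^{(\beta-p)/(2\beta+1)}$.*

The proof is in Appendix D. For every $k$, unknown locations therefore divide the effective pointwise sample size by $N/\log(eN)$.

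### 3.2 Tuning parameter selection

In (5), the bias-reduction level is $q=\lceil\beta\rceil$, and the sequence length $r$ is an explicit function of the window. Neither depends on $N$, $p$ or $u$. The procedure does use the smoothness, and in general this cannot be avoided.

**Proposition 3** *Let $1\le k\le p<\beta$ and $N^{2k}\le n$, and let the errors be Gaussian. Write $\mathcal E(g,s)$ for the root mean squared error of an arbitrary estimator of $g^{(p)}(x)$. Then*

$$\sup_{g\in\mathcal G}\mathcal E(g,0)+\sup_{s\in\mathcal S_k(N)}\mathcal E(0,s)\ge c\,(N^{2k}/n)^{(\beta-p)/(2\beta+1)}.$$

The proof is in Appendix D.

Suppose that an estimator attains the classical rate for smoothness $\beta$, up to logarithms, when there are no breaks. Take $N\asymp n^\gamma$ with $\gamma>0$. The second supremum must then account for the bound. For any fixed $\tilde\beta>\beta$ and small enough $\gamma$, this exceeds the pointwise rate (9) for smoothness $\tilde\beta$ by a power of $n$. Adaptation to $N$ alone is free, but joint adaptation to $N$ and the smoothness has a polynomial cost.

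## 4. Conclusion

We found the minimax rates, including their logarithmic factors, for derivative estimation in the presence of arbitrarily many unknown jumps. A nonlinear combination of difference sequences attains them under a finite variance assumption. In the range of Proposition 1, no fit satisfying (7) does so. This supports, at the level of convergence rates, the idea of estimating derivatives without fitting the regression function.

The results assume an equidistant design, independent errors with a common law, and a $k$th derivative that extends smoothly across the breaks. We have not determined $R_\infty$ for $N<\log^2n$. Our constants are conservative, and we have not studied finite-sample performance.

## Appendix A. Proof of the upper bounds in Theorems 1 and 2

Put $a=\beta-p$. Since $\mathrm d\log\Psi/\mathrm d\log M$ lies in $[2k,2k+1]$,

$$\frac{h'}h\le\frac{M(h')}{M(h)}\le\Big(\frac{h'}h\Big)^{(2\beta+1)/(2k)},\qquad h'\ge h\ge h_1. \tag{11}$$

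In particular, $M(h)\ge h/h_1$. Also $\Psi(M)\ge M^2$, so $nh/M(h)\ge n/M(1)\ge\sqrt n$ for $h\le1$. For large $n$, every window therefore has $r\ge c\sqrt n$ and $rM_W\ge nh/2$. By (8) and the identity $nh^{2\beta+1}=\Psi\{M(h)\}$,

$$v^2\le \frac{CM_W^{2k+1}}{nh^{2k+1}}\le C_0h^{2(\beta-k)}\log(eM_W). \tag{12}$$

**Lemma 1** *Let an interval $W$ of length $h$ contain $M\ge2D$ consecutive blocks, with $rM\ge nh/2$. Put $\nu=\lfloor M/D\rfloor$ and $I_i=\{i,i+\nu,\dots,i+(D-1)\nu\}$ for $1\le i\le\nu$. Then every $P\in\mathcal P$ satisfies*

$$\|P\|_W\le(8D)^{D-1}\sum_{j\in I_i}|\kappa_j(P)|,\qquad \frac1M\sum_{j=1}^M\kappa_j(P)^2\ge(8D)^{-2D}\|P\|_W^2.$$

*Proof.* By the mean value theorem, $\kappa_j(P)=P(\xi_j)$ for some $\xi_j$ in the span of block $j$. The points $\xi_j$, $j\in I_i$, are at least $(\nu-1)r/n\ge h/(8D)$ apart. Lagrange interpolation gives the first inequality. For the second, square it, apply the Cauchy–Schwarz inequality, and sum over the $\nu\ge M/(2D)$ disjoint groups. □

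Set

$$\alpha=\frac{(8D)^{-2D}}{384A^2},\qquad K_0=\max\big(L/\alpha,\sqrt{C_0}\big).$$

Call $W$ *crowded* if it contains more than $\alpha M_W$ breaks. Call it *accurate* if $\|\hat P_W-g^{(k)}\|_W\le\rho_W$. The parent of $(0,1]$ counts as accurate, which is consistent with $|g^{(k)}|\le L\le K$.

**Lemma 2** *For each window $W$ there is an event $E_W$, with $\Pr(E_W^c)\le Ce^{-c\sqrt{M_W}}$, on which the following holds. If $W^+$ is accurate, $W$ is not crowded and $M_W\ge2D$, then $W$ is accurate.*

*Proof.* Drop the subscript $W$ from $M,t,\rho$. Let $P_0\in\mathcal P$ be the Taylor polynomial of $g^{(k)}$ at the right endpoint of $W$. Then

$$\|P_0-g^{(k)}\|_W\le Lh^{\beta-k}\le\alpha\rho.$$

If $W^+$ is accurate, then $\|P_0-\hat P_{W^+}\|_W\le(\alpha+2^{\beta-k})\rho\le A\rho$. Hence $P_0$ is feasible in (5), and every feasible polynomial lies in the nonrandom set

$$\mathcal Q=\{P\in\mathcal P:\ t\|P-P_0\|_W\le1\}.$$

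Let $F(P)$ be the criterion in (5). Since the noise is symmetric, $\mathrm EF(P)=\psi\bar F(P)$, where

$$\psi=\mathrm Ee^{\mathrm it\eta},\qquad \bar F(P)=\frac1M\sum_j\cos[t\{\mathrm EZ_j-\kappa_j(P)\}].$$

By (12), $t^2v^2\le\frac14\log(eM)\le r/2$. Thus (4) gives $\psi\ge(eM)^{-1/4}$.

Put $\delta=\alpha(eM)^{-1/4}$, and let $E_W$ be the event $\sup_{\mathcal Q}|F-\psi\bar F|\le\delta$. Both $F$ and $\psi\bar F$ are 1-Lipschitz for the norm $t\|\cdot\|_W$. A $\delta/4$-net of the $D$-dimensional ball $\mathcal Q$ and Hoeffding's inequality give

$$\Pr(E_W^c)\le2(1+8/\delta)^De^{-M\delta^2/8}\le Ce^{-c\sqrt M}.$$

Each break splits at most one block. If $W$ is not crowded, then for every $P$,

$$\Big|\bar F(P)-\frac1M\sum_j\cos\{t\kappa_j(P-P_0)\}\Big|\le2\alpha+t\alpha\rho\le3\alpha.$$

On $E_W$, the inequality $F(\hat P_W)\ge F(P_0)$ implies $\bar F(\hat P_W)\ge\bar F(P_0)-2\alpha$. With $Q=\hat P_W-P_0$, it follows that

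$$\frac1M\sum_j[1-\cos\{t\kappa_j(Q)\}]\le8\alpha.$$

Now $|t\kappa_j(Q)|\le1$, and $1-\cos y\ge y^2/3$ for $|y|\le1$. Lemma 1 yields $\|Q\|_W^2\le24\alpha(8D)^{2D}/t^2=\rho^2/4$. Therefore $\|\hat P_W-g^{(k)}\|_W\le(1/2+\alpha)\rho\le\rho$. □

**Pointwise error.** Call $W$ *bad* if it is crowded, if $M_W<2D$, or if $E_W$ fails. Let $V$ be the largest bad window containing $x$. If there is none, let $V$ be the smallest window containing $x$.

By Lemma 2 and induction, $V^+$ is accurate. Hence $\hat P_V$ is within $2A\rho_V$ of the Taylor polynomial $P_0$ on $V$. Markov's inequality for polynomials and Taylor's theorem give

$$|\hat P_V^{(p-k)}(x)-g^{(p)}(x)|\le C|V|^a.$$

By the constraint in (5), each later window $W$ changes this estimate by at most $C|W|^a$. Summing the geometric series,

$$|\hat g_p(x)-g^{(p)}(x)|\le C|V|^a. \tag{13}$$

In particular the error is bounded, which settles the case $\Psi(N)>n$. From now on assume $\Psi(N)\le n$.

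Let $H(x)$ be the length of the largest crowded window containing $x$, or zero if there is none. Using (13) and $M_W\ge|W|/h_1$,

$$\mathrm E|\hat g_p(x)-g^{(p)}(x)|^u\le C\Big\{h_1^{ua}+H(x)^{ua}+\sum_{W\ni x}|W|^{ua}e^{-c\sqrt{|W|/h_1}}\Big\}\le C\{h_1^{ua}+H(x)^{ua}\}. \tag{14}$$

A crowded window has $M(|W|)\le N/\alpha$, so $H(x)\le h_N/\alpha$ by (11). Taking $u=2$ proves the pointwise bound.

**Uniform error.** Let $N\ge\log^2n$, and let $C'\ge\max(1/\alpha,2D)$ be a large constant. There are at most $2n$ windows. With probability at least $1-1/n$, the event $E_W$ therefore holds for all windows with $M_W>C'N$. In that case $|V|\le C'h_N$ for every $x$. By (13), the expected uniform error is at most $C(h_N^a+1/n)\le Ch_N^a$.

**Integrated error.** Define

$$\Phi(h)=h^{ua}\min\{1,Nh/M(h)\},\qquad \Phi^*=\max_{h_1\le h\le h_N}\Phi(h).$$

Every crowded window, of length $h$ say, satisfies $\Phi(h)\le C\Phi^*$. This is clear if $h\le h_N$. If $h_N<h\le h_N/\alpha$, then $\Phi(h)\le h^{ua+1}\le C\Phi(h_N)$. Consequently,

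$$h^{ua+1}\le C\Phi^*\{h+M(h)/N\}.$$

The maximal crowded windows are disjoint. Their lengths sum to at most one, and their values of $M(h)$ sum to at most $N/\alpha$. Hence $\int H^{ua}\le C\Phi^*$, and (14) gives

$$\mathrm E\int_0^1|\hat g_p-g^{(p)}|^u\le C(h_1^{ua}+\Phi^*). \tag{15}$$

It remains to evaluate the right side. If $Nh_1\le1$, put $h^\circ=h_1$, and note that $\bar h_N\le h_1$. Otherwise, let $h^\circ\in[h_1,h_N]$ solve $M(h^\circ)=Nh^\circ$. For $M=Nh^\circ$ this equation gives

$$M^{2(\beta-k)}\log(eM)=(Nh_1)^{2\beta+1},\qquad (h^\circ)^{2(\beta-k)}=\frac{N^{2k+1}}{n\log(eM)}.$$

Thus $\log(eM)\asymp\log(e+Nh_1)$ and $h^\circ\asymp\bar h_N$. In this case $\Phi(h)=h^{ua}$ on $[h_1,h^\circ]$.

In both cases, on $[h^\circ,h_N]$ the function $\Phi$ is proportional to

$$M^{(2k+1)\theta-1}\{\log(eM)\}^{-\theta},\qquad M=M(h),\quad\theta=\frac{ua+1}{2\beta+1}.$$

Its logarithm is convex in $\log M$, so its maximum is at an endpoint. Therefore

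$$h_1^{ua}+\Phi^*\asymp h_1^{ua}+h_N^{ua+1}+\bar h_N^{ua}. \tag{16}$$

Finally, (10) says that $(2k+1)\theta>1$. In that case the right endpoint dominates up to a constant. Otherwise $\Phi$ decreases on $[h^\circ,h_N]$, and the left endpoint dominates. □

## Appendix B. Proof of the lower bounds in Theorems 1 and 2

Take $\varepsilon_i\sim N(0,\sigma^2)$, and write TV for total variation distance. The first lemma shows that a combination of many vectors can be concealed by random combinations of a few of them. No orthogonality is required.

**Lemma 3** *Let $\mu=\sum_i\theta_ie_i$ be a finite sum in $\mathbb R^n$, with $\|e_i\|\le1$ and $\sum_i|\theta_i|\le\Lambda$. For every $\Omega\ge1$ there are random linear combinations $X_0,X_1$ of the $e_i$, each with at most $\Lambda\Omega$ terms in expectation, such that*

$$\mathrm{TV}(X_0+\xi,\ \mu+X_1+\xi)\le C\Lambda e^{-\Omega^2/4}.$$

*Here $\xi$ is an independent standard Gaussian vector, and $C$ is absolute.*

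*Proof.* After discarding zero vectors and rescaling, we may assume $\|e_i\|=1$. We use the nodes and weights of the Riesz–Boas differentiation formula (Boas, 1954),

$$y_l=\frac{(l+\frac12)\pi}\Omega,\qquad c_l=\frac{(-1)^l\,\Omega}{\pi^2(l+\frac12)^2},\qquad l\in\mathbb Z.$$

They satisfy $\sum c_l=0$ and $\sum|c_l|=\Omega$. Moreover, $\sum c_le^{\mathrm i\omega y_l}=\mathrm i\zeta(\omega)$, by the Fourier series of the triangular wave $\zeta$ with $\zeta(\omega)=\omega$ on $[-\Omega,\Omega]$ and $\zeta(\omega+2\Omega)=-\zeta(\omega)$.

Let $\varphi$ be the standard normal density, and put $\chi=-\varphi'-\sum_lc_l\varphi(\cdot-y_l)$. Its Fourier transform is

$$\hat\chi(\omega)=\mathrm i\{\omega-\zeta(\omega)\}e^{-\omega^2/2}.$$

This vanishes on $[-\Omega,\Omega]$, and $|\zeta'|=1$ almost everywhere. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|\chi\|_{L_1}\le C(\|\hat\chi\|_{L_2}+\|\hat\chi'\|_{L_2})\le Ce^{-\Omega^2/4}.$$

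Fix a Borel set $E$ and put $\Gamma(z)=\Pr(z+\xi\in E)$. Integrating first over the directions orthogonal to $e_i$, we can write $\Gamma(z+ye_i)=\int\gamma(w)\varphi(w-y)\,\mathrm dw$ with $0\le\gamma\le1$. Hence, for every $z$,

$$\Big|\partial_{e_i}\Gamma(z)-\sum_lc_l\Gamma(z+y_le_i)\Big|\le Ce^{-\Omega^2/4}. \tag{17}$$

For $0\le t\le1$, let $U_{il}$ be independent Poisson variables with means $t(\theta_ic_l)_-+(1-t)(\theta_ic_l)_+$. These means sum to at most $\Lambda\Omega$. Put $X_t=\sum_{i,l}U_{il}y_le_i$.

For a Poisson variable $U$ and bounded $f$, the derivative of $\mathrm Ef(U)$ with respect to the mean is $\mathrm E\{f(U+1)-f(U)\}$. Using this and $\sum c_l=0$,

$$\frac{\mathrm d}{\mathrm dt}\mathrm E\Gamma(t\mu+X_t)=\sum_i\theta_i\,\mathrm E\Big[\partial_{e_i}\Gamma(t\mu+X_t)-\sum_lc_l\Gamma(t\mu+X_t+y_le_i)\Big].$$

The differentiation is valid because $\Gamma$ and its derivatives are bounded and $\sum|c_l|<\infty$. Apply (17) and integrate over $t$. □

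Fix a smooth $f_0$ supported in $(-1/2,1/2)$, with $f_0^{(p)}(0)=1$. A *bump* of width $h\le1$ is the restriction to $[0,1]$ of

$$f(y)=c_0h^\beta f_0\{(y-y_0)/h\}.$$

Its *interval* is $(y_0-h/2,y_0+h/2]\cap(0,1]$. For small $c_0$, every sum of bumps of equal width with disjoint intervals belongs to $\mathcal G$.

**Lemma 4** *Let $M\ge1$ be an integer with $\Psi(M)\le n$, and let $f$ be a bump of width $h=h_M$. If $c_0$ is small enough, there are random piecewise polynomials $s_0,s_1$ of degree less than $k$ with the following properties. Each has at most $3M$ breaks and vanishes at the design points outside the interval of $f$. The laws of the data under $m=s_0$ and $m=f+s_1$ are within $1/2$ in total variation.*

*Proof.* Divide the design points of the interval into at most $M$ runs, each with at most $3nh/M$ points. Let $\Pi$ be the orthogonal projection, run by run, onto polynomials of degree less than $k$.

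On a run indexed by $0\le j<\ell$, the discrete Taylor formula writes the values $f_j$ of $f$ as

$$f_j=Q(j)+\sum_{i=0}^{\ell-1-k}(\Delta^kf)_i\,w_i(j),\qquad w_i(j)=\binom{j-i-1}{k-1}\mathbf 1\{j>i\},$$

where $\deg Q<k$ and $\Delta$ is the forward difference. Extend $w_i$ by zero outside its run. It has one break inside the run, and

$$\|w_i\|\le(3nh/M)^{k-1/2},\qquad |(\Delta^kf)_i|\le Cc_0h^{\beta-k}n^{-k}.$$

Apply Lemma 3 to $\mu=(f-\Pi f)/\sigma$, taking the $e_i$ proportional to the vectors $w_i-\Pi w_i$ from all the runs. There are at most $2nh$ of them, so we can take

$$\Lambda=Cc_0\,nh\cdot h^{\beta-k}n^{-k}(nh/M)^{k-1/2}=\frac{Cc_0M}{\sqrt{\log(eM)}}.$$

Choose $\Omega=2\sqrt{\log(eM)}$. The total variation distance is then at most $Cc_0$, and each of $X_0,X_1$ has at most $Cc_0M$ terms in expectation. Condition each on having at most $M$ terms. By Markov's inequality, this changes each law by at most $Cc_0$.

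Set $s_0=\sigma X_0$ and $s_1=\sigma X_1-\Pi f$, so that $f+s_1=\sigma(\mu+X_1)$. The ends of the runs account for at most $M+1$ breaks, and the selected terms for at most $M$ more. Taking $c_0$ small completes the proof. □

For width $h_1$, the same total variation bound holds with $s_0=s_1=0$, because $\|f\|\le Cc_0$.

**Pointwise and uniform errors.** Assume $\Psi(N)\le n$. If $N\ge4$, center a bump at $x$ and apply Lemma 4 with $M=\lfloor N/4\rfloor$. If $N<4$, use width $h_1$ and no breaks. In both cases we have two priors on the model whose data laws are within $1/2$ in total variation. Their values of $g^{(p)}(x)$ are nonrandom and differ by at least $ch_N^a$. Under one of the priors, any estimator errs by at least half this amount with probability at least $1/4$. This bounds $R(x)$ and $R_\infty$ from below.

**Integrated error.** Take an integer $1\le M\le N/4$, and put

$$h=h_M,\qquad J=\min\{\lfloor1/h\rfloor,\lfloor N/(4M)\rfloor\}.$$

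Choose bumps $f_1,\dots,f_J$ with disjoint intervals of length $h$ in $(0,1]$. For $z\in\{0,1\}^J$, let $g=\sum_jz_jf_j$. In interval $j$, independently, add the function $s_{z_j}$ from Lemma 4. The resulting $s$ has at most $3MJ+1\le N$ pieces.

Changing one coordinate of $z$ changes the data law by at most $1/2$ in total variation. On interval $j$, every function $T$ satisfies

$$\int|T|^u+\int|T-f_j^{(p)}|^u\ge2^{1-u}\int|f_j^{(p)}|^u\ge ch^{ua+1}.$$

Averaging over $z$ and summing over $j$, as in Assouad's lemma, gives

$$R_u^u\ge cJh^{ua+1}\ge c\,\Phi(h_M).$$

For $N\ge4$ and any $h\in[h_1,h_N]$, the choice $M=\max\{1,\lfloor M(h)/4\rfloor\}$ has $\Phi(h_M)\asymp\Phi(h)$ by (11). Hence $R_u^u\ge c\Phi^*$.

The same argument with $\lfloor1/h_1\rfloor$ bumps of width $h_1$ and no breaks gives $R_u^u\ge ch_1^{ua}$. This also covers $N<4$, where $\Phi^*\le Ch_1^{ua}$. Together with (15) and (16), these bounds prove (9).

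If $\Psi(N)>n$, apply the lower bounds to the largest integer $N_0$ with $\Psi(N_0)\le n$. It satisfies $h_{N_0}\asymp1$, and the risks increase with $N$. □

## Appendix C. Proof of Proposition 1

For any $k$ and any bump $f$ of width $h\ge1/n$, there is $s_f\in\mathcal S_k(N)$ with

$$\|f-s_f\|^2\le Cc_0^2\,nh^{2\beta+1}/N^{2k}. \tag{18}$$

For $N\ge3$, use Taylor polynomials of degree $k-1$ on $N-2$ equal parts of the interval of $f$, and zero elsewhere. For $N\le2$, take $s_f=0$.

Now let $k=p=1$ and $h=(\delta\lambda N^3/n)^{1/(2\beta+1)}$, where $\delta$ is a small constant. Center $f$ at $1/2$. Then $f'\ge2c_1h^{\beta-1}$ on an interval $I$ of length $c_2h$.

Let the truth be $g=0$ and $s=s_f$, and use $(f,0)$ in the infimum in (7). For large $n$, with probability at least $1/2$,

$$\|\hat g+\hat s-f\|^2\le C_2\delta\lambda N,\qquad B(\hat s)+1\le C_2\delta N, \tag{19}$$

where $C_2$ does not depend on $\delta$.

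Suppose that (19) holds and $\|\hat g'\|_I<c_1h^{\beta-1}$. Then $f-\hat g$ has slope at least $c_1h^{\beta-1}$ on $I$. A run of $\ell$ design points in $I$ on which $\hat s$ is constant contributes at least

$$(c_1h^{\beta-1}/n)^2(\ell^3-\ell)/12$$

to $\|\hat g+\hat s-f\|^2$. There are at most $C_2\delta N$ runs, and $nh/N\to\infty$. By convexity, the total is at least $c\,nh^{2\beta+1}/(\delta N)^2=c\lambda N/\delta$, with $c$ independent of $\delta$. For small $\delta$, this contradicts (19).

On the event (19), therefore, $|\hat g'(y)|\ge c_1h^{\beta-1}$ at some point $y$. Take an interval of length $\delta'h$ containing $y$. On it, $\hat g'$ is within $L(\delta'h)^{\beta-1}$ of its Taylor polynomial at $y$. By equivalence of norms on $\mathcal P$, that polynomial has mean absolute value at least $ch^{\beta-1}$ there, with $c$ independent of $\delta'$. A small $\delta'$ and Jensen's inequality give $\int|\hat g'|^u\ge ch^{u(\beta-1)+1}$. Since $g'=0$, the stated bound follows.

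The bound exceeds the second term of $R_u$ in Theorem 1 by a positive power of $\lambda\log(eN)$. It is also of larger order than the first term, because $N^3/n\ge h_1^{2(\beta-1)}$ and $2(\beta-1+1/u)<2\beta+1$. □

**A fit satisfying (7).** The class $\mathcal G$ has an $h_1^\beta$-net $\mathcal G'\subset\mathcal G$ in the uniform norm, with $\log|\mathcal G'|\le C/h_1$ (Kolmogorov and Tikhomirov, 1959). Minimize $\|Y-\tilde g-\tilde s\|^2+\lambda B(\tilde s)$ over $\tilde g\in\mathcal G'$ and all step functions $\tilde s$.

For fixed $\tilde g$ and each of the at most $n^B$ placements of $B$ breaks, the vector $w=\tilde g+\tilde s-m$ lies in a space of dimension at most $B+2$. For Gaussian errors, chi-square tail bounds and a union bound show that, with probability at least $1/2$, all such $w$ satisfy

$$2|\langle\varepsilon,w\rangle|\le\tfrac12\|w\|^2+C_3\{B(\tilde s)\log n+1/h_1\}.$$

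Compare the minimizer with any competitor and use $nh_1^{2\beta}=1/h_1$. This gives (7) whenever $\lambda\ge2C_3\log n$.

## Appendix D. Proofs of Propositions 2 and 3

Put $h=(N^{2k}/n)^{1/(2\beta+1)}$, and center a bump $f$ of width $h$ at $x$. By (18), for small $c_0$, the Gaussian data laws under $(g,s)=(f,0)$ and $(g,s)=(0,s_f)$ are within $1/2$ in total variation. Their targets differ by $c_0h^a$. This proves Proposition 3. Both pairs are compatible with the partition of $s_f$, so it also proves the lower bound in Proposition 2.

For the upper bound, take an interval $W\subset[0,1]$ of length $h$ containing $x$. Since $nh/N\ge\sqrt n$, we can place $M=2DN$ consecutive blocks in $W$ with $rM\ge nh/2$. Then

$$v^2\asymp\frac{N^{2k+1}}{nh^{2k+1}}=Nh^{2(\beta-k)}.$$

At least $N$ of the $2N$ groups in Lemma 1 contain no split block, and the partition tells us which they are. For each such group, Lemma 1 shows that the equations $\kappa_j(P)=Z_j$, $j\in I_i$, have a unique solution $P\in\mathcal P$.

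By the same lemma and Markov's inequality for polynomials, $P^{(p-k)}(x)$ has bias $O(h^a)$ and variance $O(v^2h^{-2(p-k)})=O(Nh^{2a})$. The groups are independent, so the average of these estimates has mean squared error $O(h^{2a})$. □
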